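# Path-Dependent Quasi-Variational Inequalities for Impulse Control Under Nonlinear Expectation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the zero-sum game between an impulse controller and an adversary who controls the drift and the possibly degenerate volatility of a path-dependent stochastic differential equation. We prove that the associated path-dependent quasi-variational inequality has exactly one bounded viscosity solution, and that this solution is the value of the game.

The data are bounded and continuous in the adversary's action, which lies in a compact set, and the intervention cost is bounded away from zero. In the supremum norm on paths, the dynamics are Lipschitz and the costs are uniformly continuous. The dependence on time, and on the times and sizes of the interventions, is only assumed to be Borel.

The value may then be discontinuous in time, so we define solutions by comparison with paraboloids on cylinders. The comparison principle holds for all bounded sub- and supersolutions in this sense. For continuous coefficients, these include the bounded semicontinuous sub- and supersolutions defined by smooth test functionals.

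## 1 Introduction

We consider the robust impulse control problem

$$
\inf_{u}\sup_{\alpha}\mathbb E\Big[\int_0^T f^{u_s}(s,X,\alpha_s)\,ds+\varphi(X,u)+\sum_{j=1}^N c(X,[u]_j)\Big],
\qquad dX_s=\mu^{u_s}(s,X,\alpha_s)\,ds+\sigma^{u_s}(s,X,\alpha_s)\,dB_s. \tag{1.1}
$$

Here $u=(\tau_j,\beta_j)_{j=1}^N$ is an impulse control in feedback form, $[u]_j$ lists its first $j$ interventions and $u_s$ lists those made up to time $s$. The supremum over $\alpha$ is a nonlinear expectation. Its set of measures is in general non-dominated, and it changes at each intervention.

Perninge [18] proved a dynamic programming principle (DPP) and the existence of a value for games of this type, under uniform continuity in the path and in the interventions. He proposed the corresponding path-dependent quasi-variational inequality (QVI) as a direction for further work. If $W^{\mathbf v}$ is the value after the interventions $\mathbf v$, this is the system

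$$
\min\Big\{\partial_tW^{\mathbf v}+H^{\mathbf v}(t,\omega,\partial_\omega W^{\mathbf v},\partial^2_{\omega}W^{\mathbf v}),\ (\mathcal MW)^{\mathbf v}-W^{\mathbf v}\Big\}=0,
\qquad W^{\mathbf v}_T=\varphi(\cdot,\mathbf v), \tag{1.2}
$$

where $H^{\mathbf v}$ is the adversary's Hamiltonian and $\mathcal M$ is the intervention operator.

One difficulty is specific to impulse control on path space. Two paths that jump at slightly different times are far apart in the supremum norm. The usual functional Lipschitz condition therefore says nothing about the dependence on intervention times, and an arbitrarily short delay can cost a fixed amount. In [18] this is excluded by further hypotheses, among them an $L^2$-Lipschitz condition on $\sigma$ that fails for the running maximum. Without such hypotheses, the obstacle in (1.2) need not have any continuity in time.

We make no continuity assumption on the interventions. Under Assumption 2.1, which lists the conditions given in the abstract, we prove three results.

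1. Every bounded viscosity subsolution of (1.2) lies below every bounded viscosity supersolution, and a bounded solution exists (Theorem 5.1). Sub- and supersolutions are understood as in Definition 2.2 and need not be semicontinuous or measurable.
2. The game (1.1) has a value, which is this solution and satisfies the DPP (Theorems 3.1 and 4.1). For games whose impulses shift the state, this removes the $L^2$-Lipschitz, non-degeneracy and invertibility conditions of [18] (Corollary 6.1).
3. If the coefficients are continuous, the comparison principle applies to bounded semicontinuous sub- and supersolutions of Crandall–Lions type (Proposition 5.5).

The proofs rest on two observations. First, if the adversary plays well on a fine grid, then the impulse player gains little from seeing one grid step into the future. This replaces every argument in which interventions are delayed. Second, by separation in finite dimensions, the inequalities against paraboloids produce a finitely branching tree of paths whose local moments are those of a controlled diffusion. Comparison then follows by weak convergence, without doubling of variables.

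Our results concern measures generated by SDEs, not the abstract families treated in the first part of [18]. We do not obtain saddle-points, since an optimal intervention time need not exist under our assumptions.

**Related literature.** Nonlinear expectations on path space were constructed by Nutz and van Handel [16]. Optimal stopping against them was solved by Nutz and Zhang [17] and by Bayraktar and Yao [3], for rewards with a one-sided modulus of continuity in time and path. Like [17, 18], we build the value from discrete-time games. Recent work on path-dependent controller-stopper games includes [19, 20]. Markovian impulse games and their QVIs are treated in [2, 8].

Viscosity solutions of fully nonlinear path-dependent equations were developed by Ekren, Touzi and Zhang [11], and Ekren [10] treated problems with a given continuous obstacle. For degenerate equations, comparison was proved by Ren, Touzi and Zhang [21] under $L^p$-continuity. In the Crandall–Lions framework, Cosso and Russo [9] and Zhou [24] combined smooth gauge functions with the Borwein–Preiss principle [5]. We borrow this device in Proposition 5.5. We know of no earlier comparison theorem for path-dependent QVIs with controlled volatility.

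Test functions that are only absolutely continuous in time go back to Ishii [13]. See Gomoyunov [12] for first-order path-dependent equations with measurable time dependence. Constructing a controlled process from a viscosity inequality is the idea of stochastic viability [6], and the passage from a locally consistent chain to a relaxed control follows Kushner and Dupuis [15].

**Outline.** Section 2 contains the assumptions and the notion of solution. The DPP is solved in Section 3, and Section 4 identifies its solution with the value of the game. Section 5 proves well-posedness of (1.2). Section 6 gives the application to state impulses and two examples.

## 2 Preliminaries

### 2.1 Notation

- $\Omega$ is the space of continuous paths $\omega:[0,T]\to\mathbb R^d$ with $\omega_0=0$, and $\mathbb F=(\mathcal F_t)$ is its raw filtration. We write $\|\omega\|_t=\sup_{s\le t}|\omega_s|$ and $\operatorname{osc}_{t,s}\omega=\sup_{t\le r\le s}|\omega_r-\omega_t|$. The set $\Omega^{t,\omega}$ consists of the paths that agree with $\omega$ on $[0,t]$.
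- Moduli of continuity are concave and non-decreasing. $UC_t$ is the set of bounded $F:\Omega\to\mathbb R$ with $|F(\omega)-F(\omega')|\le\rho(\|\omega-\omega'\|_t)$ for some modulus $\rho$.
- $U$ is a non-empty standard Borel space. $D^\kappa$ is the set of lists $\mathbf v=(t_j,b_j)_{j=1}^\kappa$ with $0\le t_1\le\dots\le t_\kappa<T$ and $b_j\in U$, and $\mathcal D=\bigcup_{\kappa\ge0}D^\kappa$. We put $t_{\mathbf v}=t_\kappa$ and $t_\emptyset=0$. Concatenation is denoted by $\circ$.
- $A$ is a compact metric space, $B$ is a $d'$-dimensional Brownian motion with augmented filtration $(\mathcal G_t)$, and $\mathcal A$ is the set of progressively measurable $A$-valued processes.
- A *field* $W$ is a family of real numbers $W^{\mathbf v}_t(\omega)$, indexed by $\mathbf v\in\mathcal D$, $t\in[t_{\mathbf v},T]$ and $\omega\in\Omega$, that depend on $\omega$ only through $\omega|_{[0,t]}$. It is *bounded* if it is bounded in all three variables. It is *regular* if it is bounded and, for each $\kappa$, the functions $W^{\mathbf v}_t$ with $\mathbf v\in D^\kappa$ belong to $UC_t$ with a common modulus.

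Matrices carry the Frobenius norm.

### 2.2 Assumptions

**Assumption 2.1.** The coefficients $(\mu^{\mathbf v},\sigma^{\mathbf v},f^{\mathbf v})(t,\omega,a)\in\mathbb R^d\times\mathbb R^{d\times d'}\times\mathbb R$ and the costs $\varphi(\omega,\mathbf v)$, $c(\omega,\mathbf v)$ satisfy the following.

i) They are jointly Borel, continuous in $a$ and bounded by a constant $L$. Moreover, $c\ge\delta>0$.

ii) For each $\kappa$ there are a constant $L_\kappa$ and a modulus $\rho_\kappa$ such that, for all $\mathbf v\in D^\kappa$ and all $t,a,\omega,\omega'$,

$$
\begin{aligned}
|(\mu^{\mathbf v},\sigma^{\mathbf v})(t,\omega,a)-(\mu^{\mathbf v},\sigma^{\mathbf v})(t,\omega',a)|&\le L_\kappa\|\omega-\omega'\|_t,\\
|f^{\mathbf v}(t,\omega,a)-f^{\mathbf v}(t,\omega',a)|&\le\rho_\kappa(\|\omega-\omega'\|_t),\\
|c(\omega,\mathbf v)-c(\omega',\mathbf v)|&\le\rho_\kappa(\|\omega-\omega'\|_{t_{\mathbf v}}),\\
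|\varphi(\omega,\mathbf v)-\varphi(\omega',\mathbf v)|&\le\rho_\kappa(\|\omega-\omega'\|_T).
\end{aligned}
$$

This assumption is in force throughout, except in Example 6.3. For $p\in\mathbb R^d$ and a symmetric matrix $M$, set

$$
H^{\mathbf v}_a(t,\omega,p,M)=\Big(\mu^{\mathbf v}\cdot p+\tfrac12\operatorname{tr}\big(\sigma^{\mathbf v}(\sigma^{\mathbf v})^\top M\big)+f^{\mathbf v}\Big)(t,\omega,a),
\qquad H^{\mathbf v}=\max_{a\in A}H^{\mathbf v}_a .
$$

The intervention operator is defined for $t<T$ by

$$
(\mathcal MW)^{\mathbf v}_t(\omega)=\inf_{b\in U}\big\{W^{\mathbf v\circ(t,b)}_t(\omega)+c(\omega,\mathbf v\circ(t,b))\big\}.
$$

### 2.3 Viscosity solutions

Fix $\mathbf v$. A *cylinder* is given by a root $(t,\omega)$ with $t_{\mathbf v}\le t<T$, a top time $t'\in(t,T]$ and a radius $r>0$. For $\omega'\in\Omega^{t,\omega}$ let

$$
\theta(\omega')=t'\wedge\inf\{s\ge t:|\omega'_s-\omega_t|\ge r\}.
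$$

The interior $\mathcal O$ of the cylinder consists of the pairs $(s,\omega')$ with $\omega'\in\Omega^{t,\omega}$ and $t\le s<\theta(\omega')$. Its boundary $\partial\mathcal O$ consists of those with $s=\theta(\omega')$. A *paraboloid* is a function

$$
Q_s(\omega')=p\cdot z+\tfrac12z^\top Mz-\int_t^sq(u)\,du,\qquad z=\omega'_s-\omega_t,
$$

where $q$ is a bounded Borel function of time. It is an *upper barrier* if $H^{\mathbf v}(s,\omega',p+Mz,M)\le q(s)$ on $\mathcal O$. It is a *lower barrier* if the reverse inequality holds on $\mathcal O$.

**Definition 2.2.** A field $W$ is a *viscosity subsolution* of (1.2) if, for every $\mathbf v$, we have $W^{\mathbf v}_T\le\varphi(\cdot,\mathbf v)$, $W^{\mathbf v}\le(\mathcal MW)^{\mathbf v}$ before time $T$, and

$$
W^{\mathbf v}_t(\omega)\le\sup_{\partial\mathcal O}(W^{\mathbf v}-Q) \tag{2.1}
$$

for every cylinder and every upper barrier on it.

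It is a *viscosity supersolution* if, for every $\mathbf v$, we have $W^{\mathbf v}_T\ge\varphi(\cdot,\mathbf v)$ and

$$
W^{\mathbf v}_t(\omega)\ge\inf_{\partial\mathcal O}(W^{\mathbf v}-Q)\wedge\inf_{\mathcal O}\big((\mathcal MW)^{\mathbf v}-Q\big) \tag{2.2}
$$

for every cylinder and every lower barrier on it. A *viscosity solution* is a field with both properties.

Proposition 5.5 relates this to the usual pointwise definition. Example 6.2 shows why testing semicontinuous envelopes would not give uniqueness.

Adding $L$ to both $f$ and $\varphi$ adds $L(T-t)+L$ to all values, subsolutions and supersolutions. After enlarging $L$, we may therefore assume in the proofs that **$f\ge0$ and $\varphi\ge0$**.

### 2.4 The nonlinear expectation between two interventions

We fix $\mathbf v\in D^\kappa$ and drop it from the notation. Constants $C$ may depend on $\kappa$. For $\alpha\in\mathcal A$, let $X=X^{t,\omega,\alpha}$ equal $\omega$ on $[0,t]$ and solve

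$$
dX_s=\mu(s,X,\alpha_s)\,ds+\sigma(s,X,\alpha_s)\,dB_s \tag{2.3}
$$

afterwards. We abbreviate $\int f(s,X,\alpha_s)\,ds$ to $\int f$. Uniformly in $\alpha$ and $s\ge t$,

$$
\mathbb E\|X^{t,\omega,\alpha}-X^{t,\omega',\alpha}\|_T^2\le C\|\omega-\omega'\|_t^2,
\qquad \mathbb E\big[(\operatorname{osc}_{s,s+h}X)^4\,\big|\,\mathcal G_s\big]\le Ch^2. \tag{2.4}
$$

In particular, the laws of $X^{t,\omega,\alpha}$, $\alpha\in\mathcal A$, are tight. If $\varpi$ is the largest oscillation of $X$ over the cells of a partition of $[t,T]$ with mesh $h$, then $\mathbb E\varpi^4\le Ch$.

For $F\in UC_s$ and $t\le s$ we define

$$
\mathcal E_{t,s}F(\omega)=\sup_{\alpha\in\mathcal A}\mathbb E\Big[\int_t^sf+F(X^{t,\omega,\alpha})\Big].
$$

The operator $\mathcal E^0_{t,s}$ is defined in the same way with constant controls only. By (2.4), both map $UC_s$ into $UC_t$. If $F$ has modulus $\rho$, then

$$
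|\mathcal E_{t,s}F(\omega)-F(\omega)|\le L(s-t)+\rho(C\sqrt{s-t})+\rho(\operatorname{osc}_{t,s}\omega). \tag{2.5}
$$

The next lemma collects classical facts.

**Lemma 2.3.** *Let $F\in UC_s$ and $t\le r\le s$.*

a) *$\mathcal E_{t,s}F$ is the supremum of $\mathcal E^0_{s_0,s_1}\cdots\mathcal E^0_{s_{n-1},s_n}F$ over all partitions of $[t,s]$.*

b) *Suppose that $X$ solves (2.3) on $[t,s]$, on any filtered space with a Brownian motion and a progressively measurable control. Then the conditional expectation of $\int_t^sf+F(X)$ at time $t$ is at most $\mathcal E_{t,s}F(X)$. For each $\varepsilon>0$, the control can be changed after time $t$ so that it is at least $\mathcal E_{t,s}F(X)-\varepsilon$.*

c) *$\mathcal E_{t,r}\mathcal E_{r,s}F=\mathcal E_{t,s}F$.*

*Proof.* Let $\bar F$ be the supremum in a). For an adapted step control with finitely many values, successive conditioning bounds the conditional payoff by $\bar F(X)$. Such controls are dense for convergence in measure [14, Section 3.2]. The payoff is continuous for this convergence, by continuity in $a$, dominated convergence and Grönwall's lemma. The bound therefore holds for all controls, and $\mathcal E_{t,s}F\le\bar F$.

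Conversely, the payoffs being maximized are equicontinuous in $\omega$, and $\Omega$ is separable. Near-optimal controls can thus be chosen constant on the cells of a countable Borel partition of the past, and then pasted. This gives $\bar F\le\mathcal E_{t,s}F$ and the second claim in b). Part c) follows from b). ∎

## 3 A dynamic programming principle

For a regular field $W$ we set

$$
(\mathcal RW)^{\mathbf v}_t(\omega)=\inf_\tau\sup_{\alpha\in\mathcal A}\mathbb E\Big[\int_t^{\tau}f^{\mathbf v}+1_{[\tau<T]}(\mathcal MW)^{\mathbf v}_\tau(X)+1_{[\tau=T]}\varphi(X,\mathbf v)\Big]. \tag{3.1}
$$

Here $X=X^{t,\omega,\alpha}$ has the coefficients indexed by $\mathbf v$. The infimum is over $\mathbb F$-stopping times $\tau=\tau(X)$ with finitely many values in $[t,T]$, so no measurability in time is needed. The main result of this section is the following.

**Theorem 3.1.** *There is exactly one regular field $Y$ with $Y=\mathcal RY$. If $K\ge L(1+T)$ and $W$ is regular with $|W|\le K$, then*

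$$
|\mathcal R^kW-Y|\le\frac{3K^2}{k\delta}\qquad\text{for all }k\ge 3K/\delta .
$$

We keep $\mathbf v$ fixed and begin in discrete time.

**Lemma 3.2.** *Let $s_0<\dots<s_n$, and let $g_i\in UC_{s_i}$ have a common modulus $\rho$. Define $F_n=g_n$ and $F_i=g_i\wedge\mathcal E_{s_i,s_{i+1}}F_{i+1}$. Then, with $X=X^{s_0,\omega,\alpha}$,*

$$
F_0(\omega)=\sup_{\alpha}\inf_{\iota}\mathbb E\Big[\int_{s_0}^{s_\iota}f+g_\iota(X)\Big], \tag{3.2}
$$

*where $\iota$ ranges over the stopping indices of $(\mathcal G_{s_i})$. For every $\alpha$, the sequence $\int_{s_0}^{s_i}f+F_i(X)$ is a supermartingale up to the first index with $F_i(X)=g_i(X)$. The $F_i$ have a common modulus that depends only on $\rho$ and $\kappa$.*

*Proof.* The supermartingale property follows from Lemma 2.3 b) and gives "$\ge$" in (3.2). By the same lemma, some $\alpha$ makes the sequence a submartingale up to an arbitrarily small error in each step. Since $g_i\ge F_i$, this gives "$\le$". The last claim follows from (3.2), started at $s_i$, and (2.4). ∎

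An *obstacle* is a bounded family $O_t\in UC_t$, $t\in[t_{\mathbf v},T]$, with a common modulus. For a partition $\pi=\{t=s_0<\dots<s_n=T\}$, let $V^\pi_{s_i}$ be the function $F_i$ obtained from $g_i=O_{s_i}$. Set

$$
V_t=\inf_\pi V^\pi_t\quad(t<T),\qquad V_T=O_T .
$$

By Lemma 3.2, $V^\pi_t$ is also the inf-sup value over $\pi$-valued $\mathbb F$-stopping times. Hence $V=(\mathcal RW)^{\mathbf v}$ when $O$ is the *obstacle of $W$*, given by $O_t=(\mathcal MW)^{\mathbf v}_t$ for $t<T$ and $O_T=\varphi(\cdot,\mathbf v)$.

**Lemma 3.3.** *The functions $V_t$ have a common modulus $\bar\rho$, which depends only on $\kappa$ and the modulus of $O$. Moreover, $V\le O$ and $V_t\le\mathcal E_{t,s}V_s$ for $t\le s$. Consequently,*

$$
V_t(\omega)\le V_s(\omega)+L(s-t)+\bar\rho(C\sqrt{s-t})+\bar\rho(\operatorname{osc}_{t,s}\omega). \tag{3.3}
$$

*Proof.* The modulus comes from Lemma 3.2, and $V\le O$ is clear. For every partition $\pi$ of $[s,T]$ we have $V_t\le V_t^{\{t\}\cup\pi}\le\mathcal E_{t,s}V^\pi_s$.

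By Lemma 2.3 c), the functions $V^\pi_s$ decrease under refinement. They are equicontinuous, so they converge to $V_s$ uniformly on compact sets. Boundedness and tightness now give $\inf_\pi\mathcal E_{t,s}V_s^\pi=\mathcal E_{t,s}V_s$. Finally, (3.3) follows from (2.5). ∎

The next lemma is central. It bounds $V$ from below at all times, although the control is designed on a fixed grid.

**Lemma 3.4.** *Fix $(t,\omega)$ with $t<T$. For $n\ge1$ put $h=(T-t)/n$ and $s_i=t+ih$. There are $\alpha\in\mathcal A$, a $(\mathcal G_{s_i})$-martingale $\zeta$ with $\zeta_0=0$ and a random variable $R_n\ge0$ such that, almost surely,*

$$
\int_t^sf+V_s(X)\ge V_t(\omega)+\zeta_{i+1}-R_n\qquad\text{for all }i<n\text{ and }s\in[s_i,s_{i+1}]. \tag{3.4}
$$

*Moreover, $\mathbb ER_n\to0$ as $n\to\infty$.*

*Proof.* Denote the left-hand side of (3.4) by $S_s$. By Lemmas 3.3 and 2.3 b), we can choose $\alpha$ so that $\mathbb E[S_{s_{i+1}}|\mathcal G_{s_i}]\ge S_{s_i}-h^2$ for all $i$. Put

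$$
\zeta_{i+1}-\zeta_i=S_{s_{i+1}}-\mathbb E[S_{s_{i+1}}|\mathcal G_{s_i}].
$$

Then $S_{s_i}\ge V_t(\omega)+\zeta_i-Th$.

Let $e=2Lh+\bar\rho(C\sqrt h)+\bar\rho(\varpi)$. Comparing $V_{s_{i+1}}(X)$ with the $\mathcal G_{s_i}$-measurable variable $V_{s_{i+1}}(X_{\cdot\wedge s_i})$ gives $|\zeta_{i+1}-\zeta_i|\le e$. By (3.3), $S_s\ge S_{s_i}-e$ on $[s_i,s_{i+1}]$. The claim follows with $R_n=Th+2e$. ∎

For a stopping time $\tau$ with values in $[t,T]$, the index $\iota=\min\{i\ge1:s_i\ge\tau\}$ is a stopping index. Thus (3.4) gives

$$
\int_t^\tau f+V_\tau(X)\ge V_t(\omega)+\zeta_\iota-R_n,\qquad \mathbb E\zeta_\iota=0. \tag{3.5}
$$

*Proof of Theorem 3.1.* By Lemma 3.3, $\mathcal R$ preserves regularity. It is monotone and non-expansive in the uniform norm. Since $f$, $\varphi$ and $c$ are non-negative, it also preserves the bound $|W|\le K$.

Let $\lambda,e\ge0$. Since $c\ge\delta$, we have $\mathcal M((1+\lambda)W+e)\le(1+\lambda)\mathcal MW+e-\lambda\delta$. Using $f,\varphi\ge0$ in (3.1), we obtain

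$$
\mathcal R\big((1+\lambda)W+e\big)\le(1+\lambda)\mathcal RW+(e-\lambda\delta)^+ .
$$

Take $\lambda=3K/(k\delta)\le1$. Starting from $K\le(1+\lambda)(-K)+3K$ and iterating $k$ times gives

$$
\mathcal R^k(K)\le(1+\lambda)\mathcal R^k(-K)\le\mathcal R^k(-K)+\lambda K .
$$

This is the counterpart of the truncation estimate in [18, Section 3].

The sequence $\mathcal R^k(K)$ decreases, the sequence $\mathcal R^k(-K)$ increases, and $\mathcal R^kW$ lies between them. All three therefore converge uniformly to a regular fixed point $Y$, at the stated rate. Any two regular fixed points are bounded by a common $K$, so they coincide. ∎

## 4 Value of the game

Fix a starting position $(\mathbf v,t,\omega)$. An *impulse control* $u=(\tau_j,\beta_j)_{j\ge1}$ consists of $\mathbb F$-stopping times $t\le\tau_1\le\tau_2\le\dots\le T$ and $\mathcal F_{\tau_j}$-measurable $U$-valued variables $\beta_j$. We require $N=\#\{j:\tau_j<T\}$ to be finite on every path, and only these $N$ interventions are carried out. The set of impulse controls is $\mathcal U_t$.

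Given $u$ and $\alpha$, the state equals $\omega$ on $[0,t]$ and then solves (2.3) with the coefficients indexed by $\mathbf v\circ u_s(X)$. It is constructed uniquely from one intervention to the next. The interventions cannot accumulate: the coefficients are bounded, so the limit would be a continuous path with $N=\infty$. With $u$ evaluated along $X$, the cost is

$$
J(u,\alpha)=\mathbb E\Big[\int_t^Tf^{\mathbf v\circ u_s}(s,X,\alpha_s)\,ds+\varphi(X,\mathbf v\circ u)+\sum_{j=1}^Nc(X,\mathbf v\circ[u]_j)\Big].
$$

A *strategy* is a non-anticipative map $\alpha^S:\mathcal U_t\to\mathcal A$. This means that $\alpha^S(u)$ and $\alpha^S(\tilde u)$ agree almost everywhere until the first time $s$ with $u_s(X)\ne\tilde u_s(X)$, where $X$ is the state under $(u,\alpha^S(u))$.

**Theorem 4.1.** *The game has a value, and*

$$
\inf_{u\in\mathcal U_t}\sup_{\alpha\in\mathcal A}J(u,\alpha)=\sup_{\alpha^S}\inf_{u\in\mathcal U_t}J(u,\alpha^S(u))=Y^{\mathbf v}_t(\omega).
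$$

The adversary has to answer interventions at arbitrary times, so we need some measurability in $(\mathbf v,t)$. Recall that $g$ is lower semianalytic if all sets $\{g<x\}$ are analytic. Such functions are universally measurable. For uniformly bounded functions, the property is preserved by sums, countable suprema and infima, integration against Borel kernels, and infima over a Borel parameter [4, Lemma 7.30, Propositions 7.47 and 7.48].

Let $W$ be regular and lower semianalytic, with obstacle $O$. For $\alpha\in\mathcal A$, let $X$ start from $(t,\omega)$ and be driven by the shifted pair $(\alpha_{\cdot-t},B_{\cdot-t})$. Define

$$
I(W,\alpha)^{\mathbf v}_t(\omega)=\inf_\tau\mathbb E\Big[\int_t^{(t+\tau)\wedge T}f^{\mathbf v}+O_{(t+\tau)\wedge T}(X)\Big],
$$

where $\tau$ ranges over all $(\mathcal G_s)$-stopping times bounded by $T$. Fix a sequence $(\alpha^n)$ that is dense in $\mathcal A$ for convergence in measure.

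**Lemma 4.2.** *The fields $Y$ and $I(Y,\alpha^n)$ are lower semianalytic, and $Y=\sup_nI(Y,\alpha^n)$.*

*Proof.* The results of Section 3 are not affected by the time shift. Let $W$ be as above. Formula (3.2) gives $\sup_\alpha I(W,\alpha)\le\mathcal RW$, and (3.5) with $O\ge V$ gives the reverse inequality. The expectation in the definition of $I$ is continuous in $\alpha$, uniformly in $\tau$, because the $O_s$ have a common modulus. Hence $\mathcal RW=\sup_nI(W,\alpha^n)$.

For fixed $n$, the solution $X$ has a version that is jointly Borel in $(\mathbf v,t,\omega)$ and the Brownian path [22]. The stopping times bounded by $T$ form a closed subset of the separable space $L^1$. Their evaluation has a jointly Borel version, obtained as the upper limit of conditional expectations on a generating sequence of finite partitions. The stability properties above show that $\mathcal MW$, $I(W,\alpha^n)$ and $\mathcal RW$ are lower semianalytic. Therefore so is $Y=\inf_k\mathcal R^k(K)$, and we may take $W=Y$. ∎

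*Proof of Theorem 4.1.* The sup-inf is clearly at most the inf-sup.

**Step 1.** We bound the inf-sup from above. Let $(Y^0)^{\mathbf v}_t=\mathcal E_{t,T}\varphi(\cdot,\mathbf v)$ and $Y^k=\mathcal R^kY^0$. We claim that for all $(\mathbf v,t)$ and $\varepsilon>0$ there is a control $u$, with at most $k$ interventions and countably many values, such that

$$
J(u,\alpha)\le(Y^k)^{\mathbf v}_t(\omega)+\varepsilon\qquad\text{for all }\omega\text{ and }\alpha .
$$

This is clear for $k=0$. For $k\ge1$, let $O$ be the obstacle of $Y^{k-1}$. By equicontinuity, $\Omega$ splits into countably many $\mathcal F_t$-measurable cells, on each of which a single partition $\pi$ satisfies $V^\pi_t\le V_t+\varepsilon/3$. On such a cell, let $\tau_1$ be the first point of $\pi$ at which $V^\pi=O$.

On $\{\tau_1=s\}$ with $s<T$, choose $\beta_1$ to be $\varepsilon/3$-optimal in $(\mathcal MY^{k-1})^{\mathbf v}_s$. The functions being minimized are equicontinuous in $\omega$, so $\beta_1$ can be taken constant on the cells of a countable $\mathcal F_s$-measurable partition.

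For each of the countably many values of $(\tau_1,\beta_1)$, continue with an $\varepsilon/3$-optimal control from the induction hypothesis. Conditioning at $\tau_1$ and using the supermartingale property in Lemma 3.2 proves the claim. By Theorem 3.1, the inf-sup is at most $Y^{\mathbf v}_t(\omega)$.

**Step 2.** We bound the sup-inf from below. Put $\tau_0=t$ and $\mathbf v_j=\mathbf v\circ[u]_j$. At time $\tau_j<T$, the adversary selects the least $n$ with

$$
I(Y,\alpha^n)^{\mathbf v_j}_{\tau_j}(X)\ge Y^{\mathbf v_j}_{\tau_j}(X)-2^{-j}\varepsilon .
$$

Until the next intervention she plays $\alpha^n$, applied to $B_{\tau_j+\cdot}-B_{\tau_j}$. By Lemma 4.2, $n$ is a universally measurable function of the history, hence $\mathcal G_{\tau_j}$-measurable. This defines a strategy $\alpha^S$.

Given $\mathcal G_{\tau_j}$, the time $\tau_{j+1}-\tau_j$ is a stopping time of the shifted Brownian motion. Therefore, on $\{\tau_j<T\}$,

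$$
Y^{\mathbf v_j}_{\tau_j}-2^{-j}\varepsilon\le\mathbb E\Big[\int_{\tau_j}^{\tau_{j+1}}f^{\mathbf v_j}+1_{[\tau_{j+1}<T]}\big(Y^{\mathbf v_{j+1}}_{\tau_{j+1}}+c(X,\mathbf v_{j+1})\big)+1_{[\tau_{j+1}=T]}\varphi(X,\mathbf v_j)\,\Big|\,\mathcal G_{\tau_j}\Big].
$$

Take expectations, sum over $j<k$ and let $k\to\infty$. The costs converge by monotone convergence. The remainder is bounded by $\sup|Y|\cdot\mathbb P[N\ge k]$, which tends to zero. Hence $J(u,\alpha^S(u))\ge Y^{\mathbf v}_t(\omega)-2\varepsilon$ for every $u$. ∎

## 5 A comparison theorem

We now come to the main result.

**Theorem 5.1.** *Under Assumption 2.1 the following hold.*

i) *If $\underline W$ is a bounded viscosity subsolution and $\overline W$ is a bounded viscosity supersolution of (1.2), then $\underline W\le\overline W$.*

ii) *The value $Y$ is the unique bounded viscosity solution of (1.2).*

The proof is given through three lemmas, in which $\mathbf v$ is fixed and suppressed.

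**Lemma 5.2.** *$Y$ is a viscosity solution.*

*Proof.* Let $O$ be the obstacle of $Y$, so that $V=Y^{\mathbf v}$. The terminal condition and $Y\le\mathcal MY$ are immediate. Fix a cylinder with root $(t,\omega)$ and a paraboloid $Q$. For any control and any stopping time $\tau\le\theta=\theta(X)$, Itô's formula gives

$$
\mathbb E\Big[\int_t^\tau f+Q_\tau(X)\Big]=\mathbb E\int_t^\tau\big(H_{\alpha_s}(s,X,p+M(X_s-\omega_t),M)-q(s)\big)\,ds. \tag{5.1}
$$

**Step 1.** Let $Q$ be an upper barrier and $\gamma=\sup_{\partial\mathcal O}(V-Q)$. By (3.5) with $\tau=\theta$,

$$
V_t(\omega)+\zeta_\iota-R_n\le\int_t^\theta f+Q_\theta(X)+\gamma .
$$

By (5.1), the right-hand side has expectation at most $\gamma$. Letting $n\to\infty$ proves (2.1).

**Step 2.** Let $Q$ be a lower barrier, and let $\gamma$ be the right-hand side of (2.2). Using a countable dense subset of $A$, choose a Borel map $\bar a(s,\omega')$ that attains the maximum in $H(s,\omega',p+M(\omega'_s-\omega_t),M)$ up to $\varepsilon$. For a partition $\pi=(s_i)$ of $[t,T]$, use the control $\alpha_s=\bar a(s,X_{\cdot\wedge s_i})$ on $[s_i,s_{i+1})$.

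Before $\theta$, the integrand in (5.1) is at least $-\varepsilon-C(\varpi+\rho_\kappa(\varpi))$. So (5.1) is at least $-T\varepsilon-o(1)$, where $o(1)$ tends to zero with the mesh of $\pi$.

Let $\tau^*$ be the first point of $\pi$ at which $V^\pi=O$, and let $\theta^+$ be the first point of $\pi$ in $[\theta,T]$. By Lemma 3.2,

$$
V^\pi_t(\omega)\ge\mathbb E\Big[\int_t^{\tau^*\wedge\theta^+}f+V^\pi_{\tau^*\wedge\theta^+}(X)\Big].
$$

If $\tau^*<\theta^+$, then $\tau^*<\theta$ and $V^\pi_{\tau^*}=O_{\tau^*}\ge Q_{\tau^*}+\gamma$. Otherwise we use $V^\pi_{\theta^+}\ge V_{\theta^+}$, then (3.3) between $\theta$ and $\theta^+$, and finally $V_\theta\ge Q_\theta+\gamma$. This gives

$$
V_t^\pi(\omega)\ge\gamma+\mathbb E\Big[\int_t^{\tau^*\wedge\theta}f+Q_{\tau^*\wedge\theta}(X)\Big]-o(1)\ge\gamma-T\varepsilon-o(1).
$$

Since $V^\pi$ decreases under refinement, (2.2) follows. ∎

We call the coefficients *convex* if the set $\{(\mu,\sigma\sigma^\top,f)(s,\omega,a):a\in A\}$ is convex for all $(s,\omega)$. The next lemma turns the local inequality (2.1) into a probabilistic one. It does not use the sign of $f$.

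**Lemma 5.3.** *Let the coefficients be convex. Let $w:[t,t']\times\Omega\to\mathbb R$ be bounded and non-anticipative. Suppose that $w$ satisfies (2.1) for all upper barriers on cylinders within $[t,t']$. If $w_{t'}\le F\in UC_{t'}$, then $w_t\le\mathcal E_{t,t'}F$.*

*Proof.* Fix a small $r>0$. Put $\varepsilon_r=C_0(r+\rho_\kappa(r))$ with a large constant $C_0\ge1$, and let $\eta=\varepsilon_rr^2$.

**Step 1.** We construct one step of a tree. Let $s\in[t,t')$ and $\omega\in\Omega$, and write $\bar\omega=\omega_{\cdot\wedge s}$. Consider the cylinder with root $(s,\omega)$, radius $r$ and top time $(s+r^2)\wedge t'$. For $\omega'\in\Omega^{s,\omega}$ and a Borel map $a:[s,t']\to A$, put $\theta=\theta(\omega')$, $\Delta=\omega'_\theta-\omega_s$ and

$$
\begin{aligned}
\xi_1&=\Delta-\int_s^\theta\mu(u,\bar\omega,a_u)\,du,\\
\xi_2&=\Delta\Delta^\top-\int_s^\theta\sigma\sigma^\top(u,\bar\omega,a_u)\,du,\\
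\xi_3&=w_\theta(\omega')-w_s(\omega)+\int_s^\theta f(u,\bar\omega,a_u)\,du .
\end{aligned}
$$

The vectors $\xi=(\xi_1,\xi_2,\xi_3)$ form a bounded subset $\Sigma$ of a finite-dimensional space.

For every $(p,M)$, the choice $q(u)=H(u,\bar\omega,p,M)+\varepsilon_r(1+|p|+|M|)$ gives an upper barrier, by Assumption 2.1. The maximum in $H(u,\bar\omega,p,M)$ can be approached by Borel functions of $u$. Hence (2.1) gives the inequality

$$
\sup_{\xi\in\Sigma}\Big(\lambda\xi_3-p\cdot\xi_1-\tfrac12\operatorname{tr}(M\xi_2)\Big)\ge-\eta(\lambda+|p|+|M|) \tag{5.2}
$$

for $\lambda=1$. By homogeneity and boundedness of $\Sigma$, it holds for all $\lambda\ge0$.

We claim that the convex hull of $\Sigma$ meets the convex set

$$
\Sigma_0=\{\xi:\ |\xi_1|\le2\eta,\ |\xi_2|\le4\eta,\ \xi_3\ge-2\eta\}.
$$

If not, there is a non-zero $(\lambda,p,M)$ for which the supremum in (5.2) is at most the infimum of the same linear form over $\Sigma_0$. This forces $\lambda\ge0$, and the infimum then equals $-2\eta(\lambda+|p|+|M|)$. That contradicts (5.2).

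Thus there is a probability on finitely many pairs $(\omega',a)$ under which the mean of $\xi$ lies in $\Sigma_0$.

**Step 2.** We iterate this construction from $(t,\omega)$. At each node we draw a pair, follow it until it leaves the cylinder, and take the exit point as the next node. There are only countably many nodes, so no measurability of $w$ is required.

Let $\theta_0=t<\theta_1<\cdots$ be the node times, $\Delta_n$ the increments, and $\nu$ the number of steps needed to reach $t'$. Write $\mathbb E_n$ for conditional expectation given the first $n$ draws. On $\{n<\nu\}$, the bound on the mean of $\xi_2$ gives

$$
\mathbb E_n|\Delta_n|^2\le C\,\mathbb E_n[\theta_{n+1}-\theta_n]+C\eta. \tag{5.3}
$$

Every step that ends before $t'$ has $\theta_{n+1}-\theta_n+|\Delta_n|^2\ge r^2$. Summing over $n<\nu\wedge k$, we find

$$
r^2\big(\mathbb E[\nu\wedge k]-1\big)\le C+C\eta\,\mathbb E[\nu\wedge k].
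$$

For small $r$ it follows that $\mathbb E\nu\le Cr^{-2}$, and so $\eta\,\mathbb E\nu\le C\varepsilon_r$.

Concatenating the draws gives a continuous process $X^r$ on $[0,t']$ and a control $a^r$ on $[t,t']$. Summing $\xi_3$ over all steps yields

$$
w_t(\omega)\le\mathbb E\Big[\int_t^{t'}f(u,X^r,a^r_u)\,du+F(X^r)\Big]+C\varepsilon_r. \tag{5.4}
$$

Summing $\xi_1$ shows that $X^r_{\theta_n}-\omega_t$ is the sum of three terms. These are a time integral with bounded integrand, a remainder of total variation at most $2\eta\nu$, and a martingale whose increments are at most $Cr$. By (5.3), the increment of this martingale between stopping indices $n_1\le n_2\le\nu$ has second moment at most $C\,\mathbb E[\theta_{n_2}-\theta_{n_1}]+C\varepsilon_r$.

Let $n(s)=\nu\wedge\min\{n:\theta_n>s\}$, so that $0\le\theta_{n(s)}-s\le r^2$. By Aldous' criterion [1], the martingales sampled at $n(s)$ are tight along any sequence $r\to0$. Their limits are continuous, since the jumps vanish. During each step $X^r$ stays within distance $r$ of its value at the node. Hence the processes $X^r$ are tight in the uniform topology.

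**Step 3.** We pass to the limit. The random measures $\mathfrak m^r=du\,\delta_{a^r_u}(da)$ lie in the compact set of measures on $[t,t']\times A$ with Lebesgue time marginal. Along a subsequence, $(X^r,\mathfrak m^r)$ converges in law to some $(X,\mathfrak m)$.

For $g\in C_c^\infty(\mathbb R^d)$ put

$$
\mathcal Lg(u,\omega,a)=\mu(u,\omega,a)\cdot Dg(\omega_u)+\tfrac12\operatorname{tr}\big(\sigma\sigma^\top(u,\omega,a)D^2g(\omega_u)\big).
$$

For $\Psi=f$ or $\Psi=\mathcal Lg$, the integral of $\Psi(u,\omega,a)$ against $\mathfrak m$ over a time interval is continuous in $(\omega,\mathfrak m)$. Indeed, $\Psi$ is continuous in $\omega$ uniformly in $(u,a)$. For fixed $\omega$, the map $u\mapsto\Psi(u,\omega,\cdot)$ can be approximated in $L^1([t,t'];C(A))$ by continuous maps.

Taylor's formula gives, with the derivatives evaluated at $X^r_{\theta_n}$,

$$
g(X^r_{\theta_{n+1}})-g(X^r_{\theta_n})-\int_{\theta_n}^{\theta_{n+1}}\mathcal Lg(u,X^r,a^r_u)\,du=Dg\cdot\xi_1+\tfrac12\operatorname{tr}(D^2g\,\xi_2)+O(r^3).
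$$

The conditional mean of this expression is $O(\eta)$. The restriction of $(X^r,\mathfrak m^r)$ to $[t,s]$ is determined by the first $n(s)$ draws. For $s<s'$, multiply by a bounded continuous function of this restriction, sum over $n(s)\le n<n(s')$, and let $r\to0$. It follows that

$$
g(X_s)-\int_{[t,s]\times A}\mathcal Lg(u,X,a)\,\mathfrak m(du,da)
$$

is a martingale in the filtration generated by $(X,\mathfrak m)$.

Write $\mathfrak m=du\,\mathfrak m_u(da)$ with $\mathfrak m_u$ progressively measurable. By convexity and Filippov's selection lemma, there is a progressively measurable $\alpha$ with

$$
(\mu,\sigma\sigma^\top,f)(u,X,\alpha_u)=\int_A(\mu,\sigma\sigma^\top,f)(u,X,a)\,\mathfrak m_u(da).
$$

Then $X$ solves (2.3) for a Brownian motion on an extension of the probability space [23, Section 4.5]. Letting $r\to0$ in (5.4) and applying Lemma 2.3 b) gives $w_t(\omega)\le\mathcal E_{t,t'}F(\omega)$. ∎

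For supersolutions, we remove the obstacle from (2.2) by letting the impulse player choose the intervention time in hindsight.

**Lemma 5.4.** *Let $W$ be a bounded viscosity supersolution, and let $O$ be an obstacle with $O_s\le(\mathcal MW)_s$ for $s<T$. If $t<t'$ and $W_{t'}\ge F\in UC_{t'}$, then*

$$
W_t\ge\mathcal E_{t,t'}\Big[F\wedge\Big(\inf_{t\le s<t'}O_s-L(t'-t)\Big)\Big].
$$

*Proof.* For $s\in[t,t']$ define

$$
m_s=\inf_{t\le u<s}O_u,\qquad w_s=W_s\wedge\big(m_s-L(s-t)\big),
$$

with $m_t=+\infty$. Fix $a\in A$. Take a cylinder within $[t,t']$ with root $(s,\omega)$, and let $Q$ be a lower barrier on it for the linear Hamiltonian $H_a$. We show that

$$
w_s(\omega)\ge\gamma:=\inf_{\partial\mathcal O}(w-Q). \tag{5.5}
$$

Let $(u,\omega')\in\mathcal O$. Itô's formula for $X^{u,\omega',a}$ gives $\mathbb E[Q_\theta+\int_u^\theta f]\ge Q_u(\omega')$. Hence some $\omega''\in\Omega^{u,\omega'}$, with exit time $\theta>u$, satisfies $Q_\theta(\omega'')+L(\theta-u)\ge Q_u(\omega')$. Therefore

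$$
\gamma\le m_\theta(\omega'')-L(\theta-t)-Q_\theta(\omega'')\le\big(O_u(\omega')\wedge m_s(\omega)\big)-L(u-t)-Q_u(\omega').
$$

This shows that $\mathcal MW-Q\ge\gamma$ on $\mathcal O$. At the root it also shows that $m_s(\omega)-L(s-t)\ge\gamma$. Moreover, $W-Q\ge\gamma$ on $\partial\mathcal O$, and $Q$ is a lower barrier for $H\ge H_a$. Thus (2.2) gives $W_s(\omega)\ge\gamma$, and (5.5) follows.

By (5.5), Lemma 5.3 applies to $-w$, with the one-point control set $\{a\}$ and running cost $-f$. Since $a$ is arbitrary, $w_{s'}\ge F'\in UC_{s'}$ implies $w_s\ge\mathcal E^0_{s,s'}F'$ whenever $t\le s<s'\le t'$.

The function in square brackets in the statement belongs to $UC_{t'}$ and lies below $w_{t'}$. Iterating along a partition and using Lemma 2.3 a) proves the claim, since $w_t=W_t$. ∎

*Proof of Theorem 5.1.* Part ii) follows from part i) and Lemma 5.2, so we prove i).

**Step 1.** We may assume that the coefficients are convex. Let $\ell=d+d(d+1)/2+2$, and replace $A$ by the compact set of tuples $(\lambda_j,a_j)_{j\le\ell}$, where $\lambda$ is a probability vector and $a_j\in A$. Use the coefficients

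$$
\sum_j\lambda_j\mu(\cdot,a_j),\qquad\big(\sqrt{\lambda_1}\,\sigma(\cdot,a_1),\dots,\sqrt{\lambda_\ell}\,\sigma(\cdot,a_\ell)\big),\qquad\sum_j\lambda_jf(\cdot,a_j),
$$

with an $\ell d'$-dimensional Brownian motion. They satisfy Assumption 2.1 and are convex by Carathéodory's theorem. They have the same Hamiltonian, and hence the same sub- and supersolutions. Below, $\mathcal E$ and $\mathcal R$ refer to these coefficients.

**Step 2.** If $\underline W\le W$ with $W$ regular, then $\underline W\le\mathcal RW$. To see this, fix $\mathbf v$ and let $O$ be the obstacle of $W$. Then $\underline W^{\mathbf v}\le O$. Lemma 5.3 and backward induction give $\underline W^{\mathbf v}_t\le V^\pi_t$ for every partition $\pi$. Taking the infimum over $\pi$ proves the claim.

**Step 3.** If $\overline W\ge W$ with $W$ regular, then $\overline W\ge\mathcal RW$. This is clear at time $T$. Fix $(\mathbf v,t,\omega)$ with $t<T$, let $O$ be the obstacle of $W$, and take the grid of Lemma 3.4. For $1\le i\le n$ put

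$$
g_i=\inf_{s_{i-1}\le s<s_i}O_s-Lh,
$$

and then replace $g_n$ by $g_n\wedge O_T$. Let $g_0$ be a constant so large that stopping at index $0$ is never useful. Define $F_i$ as in Lemma 3.2.

Lemma 5.4 and backward induction give $\overline W^{\mathbf v}_{s_i}\ge\mathcal E_{s_i,s_{i+1}}F_{i+1}$ for $i<n$. In particular, $\overline W^{\mathbf v}_t\ge F_0$.

Now use the control of Lemma 3.4 in (3.2). Since $O\ge V$ and $f\ge0$, inequality (3.4) gives

$$
\int_t^{s_\iota}f+g_\iota(X)\ge V_t(\omega)+\zeta_\iota-R_n-Lh
$$

for every stopping index $\iota$. Hence $F_0(\omega)\ge V_t(\omega)-\mathbb ER_n-Lh$. Letting $n\to\infty$ proves the claim.

**Step 4.** Choose $K\ge L(1+T)$ so that it bounds both $|\underline W|$ and $|\overline W|$. Steps 2 and 3 give $\underline W\le\mathcal R^k(K)$ and $\mathcal R^k(-K)\le\overline W$ for all $k$. By Theorem 3.1, the two sequences have the same limit. ∎

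### Solutions of Crandall–Lions type

Here continuity in $(t,\omega)$ refers to the pseudo-distance $|t-t'|+\|\omega_{\cdot\wedge t}-\omega'_{\cdot\wedge t'}\|_T$. A *test functional* $\chi$ is a non-anticipative functional that is continuous together with its horizontal derivative $\partial_t\chi$ and its vertical derivatives $\partial_\omega\chi$ and $\partial^2_\omega\chi$. It satisfies the functional Itô formula [7] on small cylinders.

We say that $\chi$ *touches* $W^{\mathbf v}$ from above at $(t,\omega)$ if, on some cylinder rooted there, $W^{\mathbf v}-\chi$ is maximal at the root. Touching from below is defined with minima. Write

$$
\mathcal H\chi=\partial_t\chi+H^{\mathbf v}(t,\omega,\partial_\omega\chi,\partial^2_\omega\chi).
$$

A *pointwise subsolution* is a field whose components $W^{\mathbf v}$ are upper semicontinuous, with $W_T\le\varphi$ and $W\le\mathcal MW$, such that $\mathcal H\chi\ge0$ wherever $\chi$ touches from above. A *pointwise supersolution* has lower semicontinuous components, satisfies $W_T\ge\varphi$, and has $\mathcal H\chi\le0$ wherever $\chi$ touches from below and $W<\mathcal MW$.

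**Proposition 5.5.** *Suppose in addition that $\mu^{\mathbf v}$, $\sigma^{\mathbf v}$ and $f^{\mathbf v}$ are continuous in $(t,\omega,a)$ for each $\mathbf v$.*

a) *Bounded pointwise sub- and supersolutions are viscosity sub- and supersolutions. Hence Theorem 5.1 i) applies to them.*

b) *If $Y^{\mathbf v}$ and $(\mathcal MY)^{\mathbf v}$ are continuous for each $\mathbf v$, then $Y$ is the unique bounded pointwise solution.*

*Proof.* a) We treat a supersolution $W$ and suppress $\mathbf v$. The proof for subsolutions is the same, with signs reversed and without the obstacle. We use a variant of the gauge function of [24],

$$
\Upsilon_s(\omega)=\big(\|\omega\|_s^2-|\omega_s|^2\big)^3+|\omega_s|^6\ \ge\ \tfrac14\|\omega\|_s^6 .
$$

Its horizontal derivative vanishes. As a function of the current value $x$ it equals $((S^2-|x|^2)^+)^3+|x|^6$, where $S=\sup_{u<s}|\omega_u|$. Thus $\Upsilon$ is a test functional whose derivatives are bounded on bounded sets.

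Suppose that (2.2) fails for a lower barrier $Q$ on a cylinder with root $y_0=(t,\omega)$. Let $\gamma$ be the right-hand side of (2.2), and choose $\eta>0$ with $W_t(\omega)+\eta T<\gamma$. Put $\Phi_0=W-Q-\eta(s-t)$ and fix $\varepsilon>0$. Given $y_n=(s_n,\omega^n)$, set

$$
\Phi_{n+1}(s,\omega')=\Phi_n(s,\omega')+\varepsilon2^{-n}\Upsilon_s(\omega'-\omega^n_{\cdot\wedge s_n}).
$$

Choose $y_{n+1}$ to minimize $\Phi_{n+1}$, up to $\varepsilon8^{-n}$, among the continuations of $y_n$ in $\mathcal O\cup\partial\mathcal O$. We also require $\Phi_{n+1}(y_{n+1})\le\Phi_{n+1}(y_n)=\Phi_n(y_n)$.

For $k\ge n+2$, these two properties give $\Upsilon_{s_k}(\omega^k-\omega^{n+1}_{\cdot\wedge s_{n+1}})\le2\cdot4^{-n}$. Since the times $s_n$ increase, $y_n$ converges to a point $y^*=(s^*,\omega^*)\in\mathcal O\cup\partial\mathcal O$ that continues every $y_n$.

Let $\Phi_\infty=\lim_n\Phi_n$. Lower semicontinuity and near-minimality give

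$$
\Phi_\infty(y^*)\le\lim_n\Phi_n(y_n)\le\Phi_\infty(y)
$$

for every continuation $y$ of $y^*$ in $\mathcal O\cup\partial\mathcal O$. Also $(W-Q)(y^*)\le W_t(\omega)+\eta T<\gamma$. Therefore $y^*\in\mathcal O$ and $W<\mathcal MW$ at $y^*$.

Let $H^*=H(s^*,\omega^*,p+M(\omega^*_{s^*}-\omega_t),M)$. The barrier inequality along the constant extension of $\omega^*$ gives $q\le H^*+\eta/2$ just after $s^*$. In $W-\Phi_\infty$, replace $q$ by this constant after $s^*$. The result is a test functional $\chi$ that touches $W$ from below at $y^*$. It satisfies $\mathcal H\chi\ge\eta/2-C\varepsilon$ there, with $C$ independent of $\varepsilon$. For small $\varepsilon$ this is a contradiction.

b) Suppose that $\chi$ touches $Y^{\mathbf v}$ from above at $(t,\omega)$ and that $\mathcal H\chi<0$ there. For small $\varepsilon>0$, the functional

$$
\tilde\chi_s(\omega')=\chi_s(\omega')-\chi_t(\omega)+\varepsilon\big(s-t+|\omega'_s-\omega_t|^2\big)
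$$

satisfies $\mathcal H\tilde\chi\le0$ on a small cylinder, and $\sup_{\partial\mathcal O}(Y^{\mathbf v}-\tilde\chi)<Y^{\mathbf v}_t(\omega)$. Step 1 of Lemma 5.2 uses $Q$ only through Itô's formula. It therefore applies to $\tilde\chi$ and gives a contradiction.

Suppose next that $\chi$ touches from below, with $\mathcal H\chi>0$ and $Y<\mathcal MY$ at $(t,\omega)$. Define $\tilde\chi$ with $-\varepsilon$ in place of $\varepsilon$. On a small cylinder, the right-hand side of (2.2) with $Q=\tilde\chi$ exceeds $Y^{\mathbf v}_t(\omega)$. Step 2 of Lemma 5.2, with a constant control that maximizes the Hamiltonian at the root, again gives a contradiction.

Thus $Y$ is a pointwise solution. Uniqueness follows from a). ∎

## 6 Application to path-dependent zero-sum stochastic differential games

We return to the model of [18, Section 6], where impulses shift the state. Let $\mathbb D$ be the space of càdlàg paths with the $\sigma$-field generated by the coordinates. Between interventions, the state $x\in\mathbb D$ has drift $\hat\mu(t,x,a)$, volatility $\hat\sigma(t,x,a)$ and running cost $\hat f(t,x,a)$. An intervention $(t,b)$ costs $\hat c(t,x,b)$ and adds the jump $\Gamma(t,x,b)$. The terminal cost is $\psi(x)$.

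As in [18], we rebuild the state from its continuous part by

$$
\mathcal I^\emptyset(\omega)=x_0+\omega,\qquad
\mathcal I^{\mathbf v\circ(t,b)}(\omega)=\mathcal I^{\mathbf v}(\omega)+\Gamma(t,\mathcal I^{\mathbf v}(\omega),b)1_{[t,T]} .
$$

We then set $(\mu^{\mathbf v},\sigma^{\mathbf v},f^{\mathbf v})(t,\omega,a)=(\hat\mu,\hat\sigma,\hat f)(t,\mathcal I^{\mathbf v}(\omega),a)$ and

$$
\varphi(\omega,\mathbf v)=\psi(\mathcal I^{\mathbf v}(\omega)),\qquad c(\omega,\mathbf v\circ(t,b))=\hat c(t,\mathcal I^{\mathbf v}(\omega),b).
$$

**Corollary 6.1.** *Suppose that the following conditions hold.*

i) *All data are Borel and continuous in $a$, all except $\Gamma$ are bounded, and $\hat c\ge\delta>0$.*

ii) *$\hat\mu$, $\hat\sigma$ and $\Gamma$ are Lipschitz in $x$ for $\|\cdot\|_t$, uniformly in the other variables.*

iii) *$\hat f$ and $\hat c$ are uniformly continuous in $x$ for $\|\cdot\|_t$, uniformly in the other variables, and $\psi$ is uniformly continuous for $\|\cdot\|_T$.*

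*Then the game has a value, and the value is the unique bounded viscosity solution of (1.2).*

*Proof.* Let $L_\Gamma$ be the Lipschitz constant of $\Gamma$. Induction on $\kappa$ gives

$$
\|\mathcal I^{\mathbf v}(\omega)-\mathcal I^{\mathbf v}(\omega')\|_s\le(1+L_\Gamma)^\kappa\|\omega-\omega'\|_s\qquad\text{for }\mathbf v\in D^\kappa .
$$

Hence Assumption 2.1 holds, and Theorems 4.1 and 5.1 apply. ∎

The corollary allows the volatility to vanish. It also allows the volatility and the costs to depend on the running maximum or on the state at fixed dates.

We close with two examples. The first explains the form of Definition 2.2.

**Example 6.2.** Let $\mu=\sigma=f=0$, $c\equiv\delta<1$ and $t_0\in(0,T)$. Let $\varphi(\omega,\mathbf v)=0$ if $\mathbf v$ contains an intervention at time $t_0$, and let $\varphi=1$ otherwise. Then $Y^\emptyset_t=\delta$ for $t\le t_0$ and $Y^\emptyset_t=1$ for $t>t_0$. Restricting the interventions to a grid that misses $t_0$ gives the value $1$, however fine the grid is.

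Now set $W^{\mathbf v}=0$ if $\mathbf v$ contains an intervention at $t_0$. For all other $\mathbf v$, set $W^{\mathbf v}_t=1$ for $t\ne t_0$ and $W^{\mathbf v}_{t_0}=\delta$. For these $\mathbf v$, the upper semicontinuous envelope of $W^{\mathbf v}$ is the constant $1$, which lies below the upper envelope of $(\mathcal MW)^{\mathbf v}$. The lower envelope is locally constant away from $t_0$ and equals the obstacle at $t_0$.

So $W\ne Y$ is a solution if one tests only semicontinuous envelopes, as is customary for discontinuous solutions. That notion does not give uniqueness under Assumption 2.1.

The second example shows that regularity in the path cannot be dropped together with regularity in the interventions.

**Example 6.3.** Let $d=1$, $A=[0,1]$, $\mu=a$, $\sigma=f=0$ and $c\equiv\delta<1$. Let $\varphi(\omega,\mathbf v)=0$ in the following two cases, and let $\varphi=1$ otherwise:

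- the first time $t_1$ of $\mathbf v$ satisfies $t_1>0$ and $\omega_{t_1}=0$;
- $\mathbf v=\emptyset$ and $\omega_s>0$ for all $s>0$.

Then $\varphi$ is Borel, and only its continuity in $\omega$ is missing from Assumption 2.1.

Given a strategy, let $S=\sup\{s:X_s=0\}$ when no intervention is made. Intervening at time $\varepsilon$ exactly when $X_\varepsilon=0$ costs at most $\delta+\mathbb P[0<S<\varepsilon]$. Hence the lower value is at most $\delta$.

Given an impulse control, let $t_1$ be the value of $\tau_1$ on the zero path. If $t_1\in\{0,T\}$, the control $\alpha=0$ gives $\varphi=1$. Otherwise $\alpha=1_{[t_1/2,T]}$ gives $\tau_1>t_1/2$, and again $\varphi=1$. Hence the upper value is at least $1$, and the game has no value.
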